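# Sharp Rank Guarantees for Robust Local-Smooth Principal Component Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

The RCCTV-RPCA model separates a low-rank, locally smooth matrix with $n$ pixels and $B\le n$ bands from sparse errors by penalizing the nuclear norms of its gradient maps. Its existing guarantee allows rank of order $B/(\mu\log^2 n)$ under $\mu$-incoherence, including joint incoherence, and thus matches the guarantee for robust PCA without smoothness. We improve it in three ways, for errors with uniformly random support and arbitrary values on any fixed fraction below $1/2$ of the entries. (1) Under incoherence and joint incoherence of the gradient maps, and with a suitable trade-off parameter, recovery is exact up to rank of order $\min\{B/(\mu\log n),\,n/(\mu\log^{3/2}n)\}$ when both image sides are at least $\sqrt{\log n}$. (2) For large square images and $\mu$ above a numerical constant, this order is optimal for the model, whatever the trade-off parameter. In particular, the exponent $3/2$ cannot be lowered. (3) Joint incoherence can be replaced by a curvature bound, which holds for sufficiently smooth data. On an explicit smooth family, the model succeeds up to rank of order $\min\{B/\log n,(nB)^{1/3}\}$, while principal component pursuit fails for every parameter from rank of order $\sqrt B$ on. The proof rests on a multiscale decomposition of Gaussian noise into a small matrix and a divergence.

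## Introduction

Robust principal component analysis (RPCA) asks for a low-rank matrix $X_0\in\mathbb R^{n\times B}$, $B\le n$, given $Y=X_0+S_0$ with $S_0$ sparse. The standard method is principal component pursuit (PCP):

$$\min_X\ \|X\|_*+\lambda\|Y-X\|_1. \tag{1}$$

Candès et al. (2011) proved that PCP corrects a small constant fraction of randomly placed errors up to rank of order $B/(\mu\log^2n)$, where $\mu$ is the incoherence parameter. Later work allowed denser errors and missing entries, with at least as many logarithmic factors (Ganesh et al. 2010; Li 2013; Chen et al. 2013). These results require *joint* incoherence, and Chen (2015) gave a planted clique obstruction to removing it for general matrices. For matrix completion without errors, the second logarithm was recently removed (Yan et al. 2026; see also Hariri 2026).

In hyperspectral images and videos, each column of $X_0$ is an $M\times N$ image with $n=MN$, and neighboring pixels are similar. Correlated total variation (CTV) uses this by applying the nuclear norm to gradient maps (Peng et al. 2022; Wang et al. 2023). Hu et al. (2026) apply it to the coefficients of a low-rank factorization, which gives the representative coefficient CTV (RCCTV) model. Other transforms are treated by Peng et al. (2025) and Zhou et al. (2026). The RPCA theorems of Peng et al. (2022, 2025) and Hu et al. (2026) all state the rank bound of PCP and assume joint incoherence. Two questions therefore remain. *What rank can these models actually recover? Does smoothness ever let them do better than PCP?*

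| Result | Order of the rank | Joint incoherence | Error fraction |
|---|---|---|---|
| PCP (Candès et al. 2011) | $B/(\mu\log^2n)$ | required | small constant |
| CTV (Peng et al. 2022), RCCTV (Hu et al. 2026) | $B/(\mu\log^2n)$ | required | small constant |
| Corollary 1(a) | $r_*=\min\{B/(\mu\log n),\,n/(\mu\log^{3/2}n)\}$ | required | any fixed $\rho<1/2$ |
| Corollary 1(b) | $\min\{r_*,\sqrt B/(\mu\omega)\}$ | not required | any fixed $\rho<1/2$ |

Table 1: Guarantees for random error support and $\min\{M,N\}\ge\sqrt{\log n}$. The roughness $\omega$ is defined in Eq. (7) and can always be taken at most $2$.

We answer both questions for RCCTV-RPCA, and Table 1 summarizes the guarantees. Our contributions are:

- **Recovery Guarantee.** Theorem 1 gives exact recovery under incoherence of the gradient maps and a bound on their curvature. It reaches the rank $r_*$ of Table 1, and the error values may be chosen after the support is seen. For small error fractions it applies with the usual parameter $\lambda=1/\sqrt n$.
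- **Matching Lower Bound.** Theorem 2 shows that $r_*$ is the optimal order for this model, for large square images and $\mu$ above a numerical constant.
- **Advantage of Smoothness.** Theorem 3 gives smooth data on which RCCTV-RPCA recovers polynomially larger ranks than PCP when $n$ is polynomial in $B$. We know of no earlier proof of such a separation.

Our proof bounds the largest share of $\ell_1$ mass that a perturbation can place on the corrupted entries. Gong, Lai, and Ma (2026) studied this quantity on the tangent space, by chaining, to prove local optimality for factorized RPCA at ranks below $\sqrt B$. We need a bound for all perturbations. We reduce it to a Gaussian problem by symmetrization and contraction (Ledoux and Talagrand 1991), as is done for $\ell_1$ embeddings by Plan and Vershynin (2014). The main difficulty is that difference operators nearly annihilate low frequencies, so the regularizer barely controls them. We overcome it by soft thresholding (Donoho and Johnstone 1994) the Haar coefficients of the noise, with thresholds that depend on the scale.

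**Notations.** We assume $n=MN\ge3$ and $B\le n$. The matrices $D_1,D_2\in\mathbb R^{n\times n}$ are the periodic forward differences in the two spatial directions. We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for entrywise norms, and $\|A\|_{2,\infty}$ for the largest row norm. The map $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. The variable $\gamma$ is standard normal, and $\lesssim$ hides a numerical constant. Finally,

$$\ell=\max\Big\{\sqrt{\log n},\ \frac{\log n}{\min\{M,N\}}\Big\}.$$

Thus $1\le\ell\le\log n$, and $\ell=\sqrt{\log n}$ whenever both sides are at least $\sqrt{\log n}$.

## Exact Recovery with the RCCTV Regularizer

We recall the model and then state the guarantee, its optimality, and the comparison with PCP. All proofs are in the Supplementary Material below.

### RCCTV-RPCA Model

The model minimizes $\sum_i\|D_iU\|_*+2\lambda\|S\|_1$ subject to $Y=UV^\top+S$ and $V^\top V=I$, where $V\in\mathbb R^{B\times R}$. Since $\|D_iU\|_*=\|D_iUV^\top\|_*$, it is equivalent to

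$$\min_{\operatorname{rank}X\le R}\ f(X):=\sum_{i=1}^2\|D_iX\|_*+2\lambda\|Y-X\|_1. \tag{2}$$

The choice $R=B$ gives the convex spatial CTV model. Let $r=\operatorname{rank}X_0\ge1$, and let $D_iX_0=L_i\Sigma_iR_i^\top$ be compact singular value decompositions.

**Assumption 1 (Gradient Incoherence).** *There are $\mu_1,\mu_2\ge1$ such that, for $i=1,2$,*

$$\|L_i\|_{2,\infty}^2\le\frac{\mu_1r}{n},\qquad \|R_i\|_{2,\infty}^2\le\frac{\mu_2r}{B}. \tag{3}$$

Hu et al. (2026) take $\mu_1=\mu_2=\mu$ and also require joint incoherence:

$$\|L_iR_i^\top\|_\infty\le\sqrt{\frac{\mu r}{nB}},\qquad i=1,2. \tag{4}$$

They phrase these conditions for $D_iU$. The right singular vectors of $D_iU$ depend on the choice of $V$, so a condition on them alone cannot exclude the unrecoverable matrix $X_0=ue_1^\top$: take $R=B$ and let the first row of $V$ be constant. We therefore read their conditions for $D_iUV^\top=D_iX_0$, with $n_1=n$ and $n_2=B$, as in Peng et al. (2022).

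In place of (4), we use the *curvature matrix*

$$K=\sum_{i=1}^2D_i^\top L_iR_i^\top .$$

It is a subgradient of the regularizer at $X_0$. Its entries are differences between neighboring rows of $L_iR_i^\top$, so on smooth data they can be much smaller than the entries of $L_iR_i^\top$.

### Recovery Guarantee

For $0<\rho<1/2$, put $\eta=1-2\rho$ and define $\tau$ by $\mathbb P(|\gamma|>\tau)=2\rho(1-\rho)$. Then $\tau>2/3$, and $\tau\to\infty$ as $\rho\to0$.

**Theorem 1.** *There is a numerical constant $c>0$ with the following property. Let $X_0$ satisfy Assumption 1 with*

$$r\le c\,\min\Big\{\frac{\eta^2B}{\mu_2\log n},\ \frac{\eta^6n}{\mu_1\,\ell\log n}\Big\}, \tag{5}$$

*and let $\Omega$ be uniform among sets of $m\le\rho nB$ entries. With probability at least $1-n^{-10}$, for every $S_0$ supported in $\Omega$ and every $\lambda>0$ with*

$$\frac{\|K\|_\infty}{\eta}\le\lambda\le\frac{c\,\eta^2\tau}{\sqrt n}, \tag{6}$$

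*we have $f(X)-f(X_0)\ge\frac12\eta\lambda\|X-X_0\|_1$ for all $X\in\mathbb R^{n\times B}$. In particular, $X_0$ is the unique solution of (2) for every $R\ge r$.*

Put $\lambda_\rho=\min\{1,c\eta^2\tau\}$. There is a numerical constant $\rho_s>0$ such that $\lambda_\rho=1$ for all $\rho\le\rho_s$.

**Corollary 1.** *For each $\rho\in(0,1/2)$ there is $c_\rho>0$ with the following property. Let Assumption 1 hold with $\mu_1=\mu_2=\mu$, and let*

$$r\le c_\rho\min\Big\{\frac{B}{\mu\log n},\ \frac{n}{\mu\,\ell\log n}\Big\}.$$

*Suppose that either*

*(a) joint incoherence (4) holds, or*

*(b) $\omega r\le c_\rho\sqrt B/\mu$, where the roughness $\omega$ satisfies*

$$\|D_i^\top L_i\|_{2,\infty}\le\omega\sqrt{\mu r/n},\qquad i=1,2. \tag{7}$$

*Then the conclusion of Theorem 1 holds with $\lambda=\lambda_\rho/\sqrt n$.*

Since $\ell\le\log n$ and $B\le n$, part (a) with $\rho=\rho_s$ contains the theorem of Hu et al. (2026), with the same $\lambda$, for every image shape. If both sides are at least $\sqrt{\log n}$, it raises the rank by a factor of order at least $\sqrt{\log n}$. The factor is $\log n$ once $n\ge B\sqrt{\log n}$. Part (b) reaches the same rank without joint incoherence when $\omega\le\log n/\sqrt B$.

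### Optimality of the Rank Bound

**Theorem 2.** *There is a numerical constant $\mu_0$, and for each $\rho\in(0,1/2)$ there are $C_\rho$ and $n_\rho$, with the following property. Let $M=N$, $n\ge n_\rho$, $\mu\ge\mu_0$, and let the integer $r$ satisfy*

$$C_\rho\min\Big\{\frac{B}{\mu\log n},\ \frac{n}{\mu\log^{3/2}n}\Big\}\le r\le\frac B\mu .$$

*Then there are a fixed sign matrix $E$ and a rank-$r$ matrix $X_0$, satisfying (3) and (4) with $\mu_1=\mu_2=\mu$, for which recovery fails as follows. If $\Omega$ is uniform among sets of $\lfloor\rho nB\rfloor$ entries and $S_0=\mathcal P_\Omega E$, then with probability at least $1-2\exp(-n^{1/4})$, the matrix $X_0$ is not a local minimizer of (2) for any $\lambda>0$ and $R\ge r$.*

The first term is the coupon collector obstruction familiar from matrix completion (Candès and Tao 2010). The second comes from the geometry of the image. In some band, a square of area about $\log n$ is entirely corrupted. A pyramid of unit slope on that square has squared gradient norm of order $\log n$, but $\ell_1$ mass of order $\log^{3/2}n$. Gradient incoherence must be strong enough to rule out such a concentration of mass.

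### Advantage of Smoothness over PCP

Let $M=N=qd$ with integers $q\ge1$ and $d\ge3$, and suppose that $r=q^2$ divides $B$. Divide the image into $r$ tiles of side $d$, and the bands into $r$ groups $I_a$ of equal size. Let $u_a$ vanish outside tile $a$, and on that tile let

$$u_a(x,y)=\sin^2(\pi x/d)\sin^2(\pi y/d),\qquad 0\le x,y<d,$$

in local coordinates. Define

$$X_0=\sum_{a=1}^ru_av_a^\top,\qquad v_a=\sqrt{r/B}\,\mathbf 1_{I_a}. \tag{8}$$

This is a smooth version of the block matrices used by Chen (2015). Both $X_0$ and its gradient maps satisfy the row norm bounds in (3) with numerical constants.

**Theorem 3.** *Let $X_0$ be given by (8), and let $m=\rho nB$ be an integer with $0<\rho<1/2$. There is $c_\rho'>0$, depending only on $\rho$, such that the following hold.*

*(a) If $r\le c'_\rho\min\{B/\log n,(nB)^{1/3}\}$, the conclusion of Theorem 1 holds with $\lambda=\lambda_\rho/\sqrt n$.*

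*(b) If $r\ge\sqrt{B/\rho}$, then for every $S_0$ with $m$ nonzero entries and every $\lambda>0$, the matrix $X_0$ does not solve PCP (1).*

*(c) If $r\ge2(nB/\rho)^{1/3}$, then every set of $m$ entries supports an $S_0$ such that $X_0$ does not solve (2) for any $\lambda>0$ and $R\ge r$.*

For example, when $n=B^2$, RCCTV-RPCA recovers this family up to rank of order $B/\log B$, and PCP cannot pass order $\sqrt B$. Part (c) shows that the term $(nB)^{1/3}$, which comes from the curvature condition, has the right order.

## Conclusion

We determined the order of the rank that RCCTV-RPCA recovers on square images under gradient incoherence and random error support. We also showed that sufficient smoothness removes the need for joint incoherence, which separates the model from PCP. The guarantees concern global minimizers, which here also solve the convex problem with $R=B$. We do not analyze the factorized ADMM iteration. Images with few sharp edges have large $\mu_1$ and large curvature, and may fall outside our conditions.

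## Supplementary Material

### Preliminaries

Let $T_i$ be the range of the orthogonal projection

$$\mathcal P_iZ=ZR_iR_i^\top+L_iL_i^\top Z(I-R_iR_i^\top).$$

Its complement $\mathcal P_i^\perp Z=(I-L_iL_i^\top)Z(I-R_iR_i^\top)$ does not increase the spectral norm. We use four standard facts.

**(F1)** The directional derivative of $\|\cdot\|_*$ at $D_iX_0$ in direction $Z$ is $\langle L_iR_i^\top,Z\rangle+\|\mathcal P_i^\perp Z\|_*$ (Watson 1992).

**(F2)** For independent uniform signs $\sigma_e$, a bounded set $\mathcal H$ of vectors, and $p\ge1$,

$$\Big\|\sup_{h\in\mathcal H}\Big|\sum_e\sigma_e|h_e|\Big|\Big\|_{L^p}\le2\Big\|\sup_{h\in\mathcal H}\Big|\sum_e\sigma_eh_e\Big|\Big\|_{L^p}$$

(Ledoux and Talagrand 1991, Theorem 4.12).

**(F3)** A matrix $\Xi$ with at most $n$ rows and $n$ columns, whose entries are independent copies of a centered variable $\xi$, satisfies $\mathbb E\|\Xi\|\lesssim\sqrt n\,(\mathbb E\xi^4)^{1/4}$ (Latała 2005).

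**(F4)** A 1-Lipschitz function $g$ of a standard Gaussian vector satisfies $\|g-\mathbb Eg\|_{L^p}\lesssim\sqrt p$ for $p\ge1$ (Ledoux and Talagrand 1991, Chapter 1).

Throughout, $G$ is an $n\times B$ matrix of independent standard normal entries, and $p=12\log n$. Since $(nB)^{1/p}\le e$, every random $n\times B$ matrix $A$ satisfies

$$\big\|\,\|A\|_\infty\big\|_{L^p}\le e\max_{x,j}\|A_{xj}\|_{L^p}. \tag{9}$$

### Three Lemmas

**Lemma 1 (Gaussian comparison).** *Let $\mathcal N$ be a norm on $\mathbb R^{n\times B}$ with dual norm $\mathcal N^*$. Let $\Omega$ contain each entry independently with probability $\rho$, and set*

$$\Lambda=\sup_{\mathcal N(H)\le1}\big(\|\mathcal P_\Omega H\|_1-\rho\|H\|_1\big)\ge0 .$$

*Then $\|\Lambda\|_{L^p}\le(2/\tau)\|\mathcal N^*(G)\|_{L^p}$.*

*Proof.* Let $\delta$ be the indicator of $\Omega$, and let $\delta'$ be an independent copy. By Jensen's inequality,

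$$\|\Lambda\|_{L^p}\le\Big\|\sup_{\mathcal N(H)\le1}\Big|\sum_e(\delta_e-\delta'_e)|H_e|\Big|\Big\|_{L^p}.$$

By the definition of $\tau$, the matrix $\delta-\delta'$ has the same law as the matrix $\Theta$ with entries $\operatorname{sgn}(G_e)\mathbf 1\{|G_e|>\tau\}$. Condition on the support of $\Theta$ and apply (F2) to its signs. This gives $\|\Lambda\|_{L^p}\le2\|\mathcal N^*(\Theta)\|_{L^p}$.

Next, $\mathbb E[G\mid\Theta]=\bar\tau\,\Theta$, where $\bar\tau=\mathbb E[\,|\gamma|\mid|\gamma|>\tau]\ge\tau$. Jensen's inequality gives $\tau\|\mathcal N^*(\Theta)\|_{L^p}\le\|\mathcal N^*(G)\|_{L^p}$. ∎

We now construct a Haar basis for a grid of any shape. Start with the whole grid. Cut each rectangle $Q$ with more than one pixel into two rectangles $Q'$ and $Q''$, by dividing a longest side, of length $s(Q)$, into lengths $\lceil s(Q)/2\rceil$ and $\lfloor s(Q)/2\rfloor$. Let $i(Q)\in\{1,2\}$ be the direction of that side. Each child has between one third and two thirds of the area $|Q|$. For each cut rectangle, define

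$$\psi_Q=\sqrt{\frac{|Q''|}{|Q||Q'|}}\,\mathbf 1_{Q'}-\sqrt{\frac{|Q'|}{|Q||Q''|}}\,\mathbf 1_{Q''}.$$

These $n-1$ vectors and $n^{-1/2}\mathbf 1$ form an orthonormal basis of $\mathbb R^n$.

For $k\ge1$, put $A_k=(3/2)^k$, and let $\mathcal Q_k$ consist of the cut rectangles with $\frac23A_k<|Q|\le A_k$. Set

$$s_k=\max\{\sqrt{3A_k},\ A_k/N_0\},\qquad N_0=\min\{M,N\}.$$

**Lemma 2 (Haar vectors as divergences).** *The rectangles in $\mathcal Q_k$ are pairwise disjoint. For $Q\in\mathcal Q_k$ we have $\|\psi_Q\|_\infty\le\sqrt{3/A_k}$, and there is a vector $\varphi_Q$ supported in $Q$ with*

$$D_{i(Q)}^\top\varphi_Q=\psi_Q,\qquad\|\varphi_Q\|\le\sqrt2\,s_k,\qquad\|\varphi_Q\|_1\le s_k\sqrt{2A_k}.$$

*Proof.* Two rectangles of the construction are nested or disjoint. A proper descendant of $Q$ has area at most $\frac23|Q|$, so it lies in a different class. Also $\|\psi_Q\|_\infty\le\sqrt{2/|Q|}\le\sqrt{3/A_k}$.

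We claim that the shorter side of every rectangle $Q$ is at least $\min\{N_0,s(Q)/3\}$. This holds for the whole grid. Suppose it holds for a rectangle with sides $a\ge b$. A child has sides $a'$ and $b$ with $a/3\le a'\le a$. If $a'\ge b$, the claim is inherited. If $a'<b$, it follows from $a'\ge a/3\ge b/3$. The claim gives $s(Q)\le\max\{|Q|/N_0,\sqrt{3|Q|}\}\le s_k$.

On each line of $Q$ in direction $i(Q)$, the entries of $\psi_Q$ sum to zero. Let $\varphi_Q$ be the negative of their partial sums along these lines, and zero outside $Q$. It vanishes at the last pixel of each line. Along a line, $(D_i^\top\varphi)(x)=\varphi(x-1)-\varphi(x)$, so $D_{i(Q)}^\top\varphi_Q=\psi_Q$ on the whole grid. The norm bounds follow from $\|\varphi_Q\|_\infty\le s_k\sqrt{2/|Q|}$. ∎

**Lemma 3 (Thresholded Gaussians).** *For $t>0$, let $\xi=\operatorname{sgn}(\gamma)(|\gamma|-t)_+$.*

*(a) If the $\xi_e$ are independent variables of this form, possibly with different thresholds, then $\|\sum_ey_e\xi_e\|_{L^p}\lesssim\sqrt p\,\|y\|$ for every fixed vector $y$.*

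*(b) If they share the threshold $t$, then*

$$\Big\|\sum_ey_e\xi_e\Big\|_{L^p}\lesssim\sqrt p\,e^{-t^2/16}\|y\|+\frac{p\|y\|_\infty}{t}.$$

*(c) A matrix $\Xi$ of independent copies of $\xi$, with at most $n$ rows and $n$ columns, satisfies $\|\,\|\Xi\|\,\|_{L^p}\lesssim\sqrt n\,e^{-t^2/16}+\sqrt p$.*

*Proof.* Part (a) follows from (F4), because the sum is centered and is a $\|y\|$-Lipschitz function of the underlying Gaussians.

For (b), note that $\xi$ is symmetric and $|\xi|\le|\gamma|\mathbf 1\{|\gamma|>t\}$. Let $|\theta|\le t/4$. On the event $|\gamma|>t$ we have $|\theta\xi|\le\gamma^2/4$ and $1\le e^{(\gamma^2-t^2)/8}$. Hence

$$\mathbb Ee^{\theta\xi}\le1+\frac{\theta^2}2\mathbb E\big[\xi^2e^{|\theta\xi|}\big]\le1+\frac{\theta^2}2e^{-t^2/8}\,\mathbb E\big[\gamma^2e^{3\gamma^2/8}\big]=1+4\theta^2e^{-t^2/8}.$$

For $y\neq0$, write $Z=\sum_e y_e\xi_e$ and take

$$\theta=\min\Big\{\frac{\sqrt p\,e^{t^2/16}}{\|y\|},\ \frac t{4\|y\|_\infty}\Big\}.$$

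Independence gives $\mathbb Ee^{\pm\theta Z}\le e^{4p}$. Since $|Z|^p\le(p/\theta)^pe^{\theta|Z|}$, we obtain $\|Z\|_{L^p}\lesssim p/\theta$, which proves (b).

For (c), we have $\mathbb E\xi^4\le e^{-t^2/4}\,\mathbb E[\gamma^4e^{\gamma^2/4}]\lesssim e^{-t^2/4}$. Apply (F3) to the mean of $\|\Xi\|$, and (F4) to its deviation from the mean. ∎

### Multiscale Decomposition of Gaussian Noise

**Proposition 1.** *Put $\alpha=\mu_1r/n$ and $\beta=\mu_2r/B$. Suppose that Assumption 1 holds and that $0<\varepsilon\le1$ satisfies*

$$p\beta\le\varepsilon^2,\qquad p\,\ell\alpha\le\varepsilon^6. \tag{10}$$

*Then $G=F+\sum_{i=1}^2D_i^\top W_i$, where $W_i\in T_i^\perp$ and*

$$\big\|\,\|F\|_\infty\big\|_{L^p}\lesssim\varepsilon,\qquad\big\|\,\|W_i\|\,\big\|_{L^p}\lesssim\sqrt n/\varepsilon^2 .$$

*Proof.* **Step 1: thresholds.** Let $z_k=\varepsilon\sqrt{A_k}$, a geometric sequence with ratio $\sqrt{3/2}$. Call $k$ *fine* if $z_k\le\sqrt p$. For fine $k$, define

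$$w_k=\min\{z_k,1/z_k\}^{1/2}+(z_k/\sqrt p)^{1/2},\qquad t_k=z_kw_k .$$

Summing over fine $k$, we have

$$\sum_k w_k\lesssim1,\qquad\sum_k s_ke^{-t_k^2/16}\lesssim\varepsilon^{-2},\qquad\sum_k s_k\lesssim\sum_k\frac{s_k}{w_k}\lesssim\ell\varepsilon^{-2}. \tag{11}$$

The first bound is a sum of geometric series. For the second, use $s_k\le2A_k=2z_k^2/\varepsilon^2$, together with $t_k^2\ge z_k$ when $z_k\ge1$. For the third, $A_k=(z_k/\sqrt p)^2p/\varepsilon^2$ gives $s_k\lesssim(z_k/\sqrt p)\,\ell/\varepsilon^2$, while $(z_k/\sqrt p)^{1/2}\le w_k\le2$.

**Step 2: construction.** Expand

$$G=n^{-1/2}\mathbf 1g_0^\top+\sum_Q\psi_Qg_Q^\top,$$

where $g_0$ and the $g_Q$ are independent standard Gaussian vectors in $\mathbb R^B$. For $Q\in\mathcal Q_k$ with $k$ fine, let $\xi_Q$ be the entrywise soft thresholding of $g_Q$ at level $t_k$, as in Lemma 3. Set

$$J_{i,k}=\sum_{Q\in\mathcal Q_k,\ i(Q)=i}\varphi_Q\xi_Q^\top,\qquad J_i=\sum_{k\text{ fine}}J_{i,k},\qquad F_0=G-\sum_iD_i^\top J_i .$$

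The required decomposition holds with

$$W_i=\mathcal P_i^\perp J_i,\qquad F=F_0+\sum_iD_i^\top J_iR_iR_i^\top+\sum_iD_i^\top L_iL_i^\top J_i(I-R_iR_i^\top).$$

**Step 3: the spectral norm.** Write $J_{i,k}=\Phi\Xi$, where the columns of $\Phi$ are the $\varphi_Q$ and the rows of $\Xi$ are the $\xi_Q^\top$. The columns of $\Phi$ have disjoint supports, so $\|\Phi\|\le\sqrt2s_k$. Lemma 3(c) and (11) give

$$\big\|\,\|W_i\|\,\big\|_{L^p}\lesssim\sum_{k\text{ fine}}s_k\big(\sqrt n\,e^{-t_k^2/16}+\sqrt p\big)\lesssim\frac{\sqrt n+\ell\sqrt p}{\varepsilon^2}\lesssim\frac{\sqrt n}{\varepsilon^2}.$$

It remains to bound $F$. By (9), it suffices to show that each entry of each of its terms has $L^p$ norm $\lesssim\varepsilon$.

**Step 4: the term $F_0$.** The fine scales contribute $\sum_Q\psi_Q(g_Q-\xi_Q)^\top$. Here $\|g_Q-\xi_Q\|_\infty\le t_k$ for $Q\in\mathcal Q_k$, and each pixel lies in at most one rectangle of $\mathcal Q_k$. Every entry of this contribution is therefore at most

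$$\sum_k t_k\sqrt{3/A_k}=\sqrt3\,\varepsilon\sum_k w_k\lesssim\varepsilon .$$

The remaining scales and the constant vector contribute a centered Gaussian entry of variance at most

$$\frac1n+\sum_{k:\,A_k>p/\varepsilon^2}\frac3{A_k}\lesssim\frac{\varepsilon^2}p,$$

where we used $1/n\le\beta\le\varepsilon^2/p$. Its $L^p$ norm is $\lesssim\varepsilon$.

**Step 5: the right projection.** By Lemma 2, entry $(x,j)$ of $D_i^\top J_iR_iR_i^\top$ is

$$\sum_{Q,l}\psi_Q(x)\,(R_iR_i^\top)_{lj}\,\xi_Q(l),$$

where $Q$ runs over the fine rectangles with $i(Q)=i$. Orthonormality gives $\sum_Q\psi_Q(x)^2\le1$, so the squared coefficients sum to at most $\beta$. By Lemma 3(a), the $L^p$ norm is $\lesssim\sqrt{p\beta}\le\varepsilon$.

**Step 6: the left projection.** Entry $(x,j)$ of $D_i^\top L_iL_i^\top J_i(I-R_iR_i^\top)$ is $a^\top J_ib$, where

$$a=L_iL_i^\top D_ie_x,\qquad b=(I-R_iR_i^\top)e_j .$$

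Since $\|D_ie_x\|_1\le2$, Assumption 1 gives $\|a\|\le2\sqrt\alpha$ and $\|a\|_\infty\le2\alpha$. Also $\|b\|_\infty\le\|b\|\le1$.

The variable $a^\top J_{i,k}b$ is a linear combination of the $\xi_Q(l)$ with coefficients $y_{Q,l}=\langle a,\varphi_Q\rangle b_l$. Lemma 2, including the disjointness of the supports, gives

$$\|y\|\lesssim s_k\sqrt\alpha,\qquad\|y\|_\infty\lesssim\alpha s_k\sqrt{A_k}.$$

Apply Lemma 3(b), use $\sqrt{A_k}/t_k=1/(\varepsilon w_k)$, and sum over fine $k$. By (11) and (10),

$$\|a^\top J_ib\|_{L^p}\lesssim\sum_k\Big(\sqrt{p\alpha}\,s_ke^{-t_k^2/16}+\frac{p\alpha}{\varepsilon}\cdot\frac{s_k}{w_k}\Big)\lesssim\frac{\sqrt{p\alpha}}{\varepsilon^2}+\frac{p\,\ell\alpha}{\varepsilon^3}\lesssim\varepsilon .\qquad∎$$

### Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let $\Psi(H)=\sum_i\|\mathcal P_i^\perp D_iH\|_*$. For $\varepsilon\in(0,1]$ satisfying (10), consider the norm

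$$\mathcal N(H)=\varepsilon\|H\|_1+\varepsilon^{-2}\sqrt n\,\Psi(H).$$

Proposition 1 gives $\langle G,H\rangle=\langle F,H\rangle+\sum_i\langle W_i,\mathcal P_i^\perp D_iH\rangle$. Hence

$$\mathcal N^*(G)\le\frac{\|F\|_\infty}\varepsilon+\frac{\varepsilon^2}{\sqrt n}\sum_i\|W_i\|,\qquad\text{so}\qquad\|\mathcal N^*(G)\|_{L^p}\lesssim1 .$$

By Lemma 1 and Markov's inequality, there is a numerical constant $C_1\ge1$, independent of $\varepsilon$, such that

$$\|\mathcal P_\Omega H\|_1\le\rho\|H\|_1+\frac{C_1}\tau\,\mathcal N(H)\qquad\text{for all }H \tag{12}$$

with probability at least $1-e^{-p}=1-n^{-12}$ in the Bernoulli model of Lemma 1.

Property (12) passes from a set to its subsets. Its failure probability for a uniform set is therefore nondecreasing in the size of the set. The Bernoulli set has at least $\lfloor\rho nB\rfloor\ge m$ elements with probability at least $1/2$ (Kaas and Buhrman 1980). So for a uniform set of size $m$, property (12) fails with probability at most $2n^{-12}\le n^{-10}$.

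Choose $\varepsilon=\eta/(12C_1)$. If $c$ is small enough, (5) implies (10). Assume (12), and let $S_0$ be any matrix supported in $\Omega$. Convexity, (F1), and the triangle inequality give

$$
\begin{aligned}
f(X_0+H)-f(X_0)&\ge\langle K,H\rangle+\Psi(H)+2\lambda\big(\|H\|_1-2\|\mathcal P_\Omega H\|_1\big)\\
&\ge\Big(2\lambda\eta-\frac{4\lambda C_1\varepsilon}\tau-\|K\|_\infty\Big)\|H\|_1+\Big(1-\frac{4\lambda C_1\sqrt n}{\tau\varepsilon^2}\Big)\Psi(H).
\end{aligned}
$$

Since $\tau>2/3$ and $\|K\|_\infty\le\eta\lambda$, the first coefficient is at least $\eta\lambda/2$. By the upper bound in (6), the second is nonnegative if $c$ is small enough. ∎

*Proof of Corollary 1.* Take $c_\rho\le c\eta^6$, so that (5) holds. In case (a),

$$\|K\|_\infty\le4\sqrt{\mu r/(nB)}\le4\sqrt{c_\rho/n}.$$

In case (b), the Cauchy–Schwarz inequality gives

$$\|K\|_\infty\le\sum_i\|D_i^\top L_i\|_{2,\infty}\|R_i\|_{2,\infty}\le\frac{2\omega\mu r}{\sqrt{nB}}\le\frac{2c_\rho}{\sqrt n}.$$

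Both bounds are at most $\eta\lambda_\rho/\sqrt n$ when $c_\rho$ is small enough, so (6) holds. ∎

### Proof of Theorem 2

Call a matrix $H$ with nonnegative entries a *witness* if:

- $D_iH\in T_i$ for $i=1,2$, and $\operatorname{rank}(X_0+tH)\le r$ for all real $t$;
- more than half of $\|H\|_1$ lies on a subset of its support, called its *core*, with at most $\log n/(4\log(2/\rho))$ entries.

We first show that it suffices to find at least $\sqrt n$ witnesses with disjoint supports. For each witness choose a sign $\sigma$ with $\sigma\langle K,H\rangle\le0$, and let $E=\sigma$ on its support. Elsewhere let $E=1$.

Suppose that the core of a witness $H$ lies in $\Omega$, and consider the feasible path $X_0+t\sigma H$ for small $t>0$. By (F1), the regularizer has derivative $\sigma\langle K,H\rangle\le0$. The term $\|S_0-t\sigma H\|_1$ has derivative at most the mass of $H$ off the core minus its mass on the core, which is negative. Thus $X_0$ is not a local minimizer for any $\lambda>0$.

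A Bernoulli$(\rho/2)$ set contains each core with probability at least $n^{-1/4}$, independently. It contains none with probability at most $\exp(-n^{1/4})$. By Markov's inequality, its size is at most $\lfloor\rho nB\rfloor$ with probability at least $1/2$. By monotonicity, the uniform set contains no core with probability at most $2\exp(-n^{1/4})$.

It remains to construct $X_0$ and the witnesses. Let $d_0\ge4$ be a large numerical constant, and put $\mu_0=16d_0^2$.

**Case 1: $r\ge C_\rho B/(\mu\log n)$.** Let $b=\lceil2B/(\mu r)\rceil\le3B/(\mu r)$. Then $rb\le B$, so we can choose $r$ disjoint groups of $b$ bands. Let $v_a$ be their normalized indicators.

Since $r\le n/16$, for $N\ge4$ we can choose distinct frequencies $\nu_1,\dots,\nu_r$ in $\{1,\dots,\lfloor(N-1)/2\rfloor\}^2$. Put

$$u_a(x)=\cos(2\pi\langle\nu_a,x\rangle/N),\qquad X_0=\sum_au_av_a^\top .$$

For fixed $i$, the vectors $D_iu_a$ are nonzero, mutually orthogonal sinusoids. After normalization they are the columns of $L_i$, and their entries are at most $\sqrt{2/n}$ in absolute value. The columns of $R_i$ are the $v_a$. Therefore

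$$\|L_i\|_{2,\infty}^2\le\frac{2r}n,\qquad\|R_i\|_{2,\infty}^2=\frac1b,\qquad\|L_iR_i^\top\|_\infty\le\sqrt{\frac2{nb}},$$

which gives (3) and (4).

The $n$ matrices $e_xv_1^\top$ have disjoint supports, and their rows lie in the row space of $X_0$, which is also the span of $R_i$. Each support has $b\le3\log n/C_\rho$ entries. For large $C_\rho$ these matrices are witnesses, with their supports as cores.

**Case 2: $r\ge C_\rho n/(\mu\log^{3/2}n)$.** Here $B\ge\mu r\ge\sqrt n$ for large $n$. Let

$$d=\big\lceil d_0\sqrt{n/(\mu r)}\big\rceil,\qquad\text{so that}\qquad d_0\le d\le2d_0\sqrt{n/(\mu r)}.$$

Since $N/d\ge2\sqrt r$, the image contains $r$ disjoint square tiles of side $d$.

On a tile, define a pattern with two parts. In one half, place the pyramid $(s-\|x-x_0\|_\infty)_+$ of height $s=\lceil d^{2/3}\rceil$. In the other half, place between $d^2/16$ and $d^2/4$ pairwise nonadjacent pixels of value one. Keep the two parts nonadjacent and off the boundary of the tile. This is possible when $d_0$ is large enough.

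Let $u_a$ be this pattern on tile $a$, and zero elsewhere. Then $D_iu_a$ is supported in that tile, with $\|D_iu_a\|_\infty\le1$ and $\|D_iu_a\|^2\ge d^2/8$. Let $v_1,\dots,v_r$ be orthonormal discrete cosine vectors, so that $\|v_a\|_\infty\le\sqrt{2/B}$, and put $X_0=\sum_au_av_a^\top$. The columns of $L_i$ are the normalized $D_iu_a$, and those of $R_i$ are the $v_a$. Therefore

$$\|L_i\|_{2,\infty}^2\le\frac8{d^2},\qquad\|R_i\|_{2,\infty}^2\le\frac{2r}B,\qquad\|L_iR_i^\top\|_\infty\le\frac4{d\sqrt B}.$$

Since $d\ge4\sqrt{n/(\mu r)}$, both (3) and (4) hold.

The $B$ matrices $H=u_1e_j^\top$ have disjoint supports. The columns of $H$ lie in the column space of $X_0$, and those of $D_iH$ lie in the span of $L_i$. The pyramid has mass

$$\sum_{k=1}^s(2k-1)^2\ge s^3\ge d^2,$$

which exceeds the mass of the isolated pixels. Its support has

$$(2s-1)^2\le9d^{4/3}\le9(2d_0)^{4/3}C_\rho^{-2/3}\log n$$

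entries. For large $C_\rho$ these matrices are witnesses, with the supports of the pyramids as cores. ∎

### Proof of Theorem 3

Let $h(x)=\sin^2(\pi x/d)$ on $[0,d]$, extended by zero. For $0\le x<d$,

$$h(x+1)-h(x)=\sin(\pi/d)\sin\big(\pi(2x+1)/d\big).$$

For $d\ge3$, the sums of $h(x)$, $h(x)^2$, and $\sin^2(\pi(2x+1)/d)$ over the integers $0\le x<d$ are $d/2$, $3d/8$, and $d/2$. Since $h(0)=h(d)=0$, the vector $D_iu_a$ is supported in tile $a$, and

$$\|D_iu_a\|=\frac{\sqrt3}4d\sin\frac\pi d\ge\frac{\sqrt3}2,\qquad\frac{\|D_iu_a\|_\infty}{\|D_iu_a\|}\le\frac4{\sqrt3\,d}.$$

The columns of $L_i$ are the normalized $D_iu_a$, and those of $R_i$ are the $v_a$. As $d^2=n/r$, Assumption 1 holds with $\mu_1=6$ and $\mu_2=1$. Also,

$$\|X_0\|_*=\frac38\sqrt{nr},\qquad\|X_0\|_1=\frac n4\sqrt{\frac Br},\qquad\sum_i\|D_iX_0\|_*\ge\sqrt3\,r. \tag{13}$$

**(a)** The derivative of $h$ is Lipschitz with constant $2\pi^2/d^2$, so $\|D_i^\top D_iu_a\|_\infty\le2\pi^2/d^2$. Each column of $K$ involves only one index $a$. Hence

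$$\|K\|_\infty\le2\cdot\frac{2\pi^2}{d^2}\cdot\frac2{\sqrt3}\sqrt{\frac rB}\le\frac{46\,r^{3/2}}{n\sqrt B}.$$

For small $c_\rho'$, this is at most $\eta\lambda_\rho/\sqrt n$, which gives (6). Condition (5) also holds, because $\ell=\sqrt{\log n}$ and $(nB)^{1/3}\le n^{2/3}\lesssim n/\log^{3/2}n$. Theorem 1 applies.

**(b)** Some column $j$ of $S_0$ has $m_j\ge\rho n$ nonzero entries. Let $H$ equal $\operatorname{sgn}(S_0)$ in that column and zero elsewhere. For small $t>0$, replacing $X_0$ by $X_0+tH$ changes the PCP objective by at most $t(\sqrt{m_j}-\lambda m_j)$. This is negative when $\lambda>1/\sqrt{\rho n}$.

If instead $\lambda\le1/\sqrt{\rho n}$, then (13) and $r\ge\sqrt{B/\rho}$ give

$$\frac{\|X_0\|_*}{\|X_0\|_1}=\frac{3r}{2\sqrt{nB}}>\lambda .$$

Thus $\lambda\|Y\|_1\le\lambda\|X_0\|_1+\lambda\|S_0\|_1<\|X_0\|_*+\lambda\|S_0\|_1$, and $X=0$ is better than $X_0$.

**(c)** Let $\Omega$ be any set of $m$ entries, and choose a column $j$ containing $m_j\ge\rho n$ of them. Let $S_0=t\mathbf 1_\Omega$ with $t>2\|X_0\|_1/m_j$.

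If $\lambda<4/\sqrt{\rho n}$, then (13) and $r^3\ge8nB/\rho$ give $2\lambda\|X_0\|_1<\sqrt3\,r$. Hence $f(0)<f(X_0)$.

If $\lambda\ge4/\sqrt{\rho n}$, let $X$ equal $S_0$ in column $j$ and zero elsewhere. This matrix has rank one, so it is feasible. Using $\|D_i\|\le2$ and $4\sqrt{m_j}\le\lambda m_j$, we obtain

$$f(X)\le4t\sqrt{m_j}+2\lambda\big(\|X_0\|_1+\|S_0\|_1-tm_j\big)<2\lambda\|S_0\|_1\le f(X_0).\qquad∎$$
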